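# A Strongly Polynomial Algorithm for the Minimum Delay Transshipment Problem with Zero Transit Times

Claude

*Autonomous unpublished manuscript*

## Abstract

When supplies exceed what a network can carry at once, some of them must wait. Which schedule makes the total waiting time smallest? If transit times are zero and there is one sink, the universally quickest transshipment of Hajek and Ogier answers this question. Fleischer showed that with two sinks a universally quickest transshipment need not exist. I show that the total delay can nevertheless be minimized exactly, in strongly polynomial time, for any number of sources and sinks.

The algorithm assumes zero transit times and stores no flow en route. It allows a deadline, piecewise constant capacities, and an integer waiting cost between $0$ and $W$ at each terminal. Its number of arithmetic operations is polynomial in the number of arcs, the number of capacity changes, and $\log W$. If rounding down counts as an operation, the same holds for the integral problem in discrete time. For total delay with constant capacities, I also show that storage en route cannot help. As a consequence, one can decide in strongly polynomial time whether such an instance has a universally quickest transshipment.

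## 1 Introduction

A static flow says where goods should go, and a dynamic flow also says when. In this paper all transit times are zero, so time matters only because capacities limit the rate of flow. The model describes, for example, the clearing of a backlog from a communication network.

The time needed to finish is well understood. Fleischer [4] finds an integral quickest transshipment with a polynomial number of maximum flow computations, and Fleischer and Orlin [5] give a faster method based on rounding. But the finishing time measures the wait of the last unit only. The *total delay* adds up the waits of all units.

With one sink the two objectives do not conflict. Hajek and Ogier [10] construct a *universally quickest* transshipment, which has delivered as much as possible at every moment and so minimizes both. Fleischer [4] computes it in the time of one maximum flow. She also gives an example with two sinks in which it does not exist.

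The following instance, of the same kind as hers, shows what happens then. Two sources have supplies 4 and 2, two sinks have demands 2 and 4, and an arc of capacity 1 joins each source to each sink. If $z$ units go from the second source to the first sink, the other arcs carry $2-z$, $2-z$ and $2+z$ units. An arc that carries $F$ units as early as possible contributes $F^2/2$ to the delay. The quickest solution has $z=0$ and delay 6. The best solution that delivers four units in the first unit of time has $z=1$ and delay 6. The optimum has $z=1/2$ and delay $11/2$.

I know of no earlier exact polynomial time algorithm for minimizing total delay with several sinks. In discrete time, the time-expanded network gives a pseudopolynomial algorithm. In continuous time, the problem is a separated continuous linear program. For these, Weiss [19] gives a simplex method with no known polynomial bound, and Fleischer and Sethuraman [6] give an approximation scheme. Other work on several sinks keeps the universal objective. Schmidt and Skutella [16] characterize the networks with zero transit times that have a universal solution for all capacities and supplies, and Groß et al. [9] approximate universal solutions.

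With general transit times, the questions studied here are hard. Computing the minimum delay is NP-hard even for one source and one sink [1], and it is NP-hard to decide whether a universal solution exists for several sinks [15].

I give an exact algorithm for zero transit times whose number of operations does not depend on the sizes of the capacities, supplies or times (Theorem 4.7). It minimizes any weighted delay with integer weights in $[0,W]$, among schedules that store nothing en route, and it allows piecewise constant capacities. The weights enter the operation count only through $\log W$, so for total delay the algorithm is strongly polynomial. Section 5 solves the integral versions, with rounding down as an additional operation. Section 6 treats total delay with constant capacities. There I show that storage does not help, and decide whether a universally quickest transshipment exists.

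The example indicates why a strongly polynomial bound is the difficult part. Suppose every arc $e$ goes directly from a source to a sink, and has capacity $u_e$ from time $r_e$ on. Sending $F$ units along it costs $r_eF+F^2/(2u_e)$. So this very special case is already a separable convex quadratic transportation problem. The first strongly polynomial algorithm for that problem is due to Végh [18]. In a general network, the delay is not given as a separable function of the arc totals, which his algorithm requires. The quadratic programming method of Granot and Skorin-Kapov [8] depends on the size of the quadratic coefficients, which here come from the capacities.

My algorithm searches for one price per terminal. It alternates two familiar moves. The first raises the prices of a nearly best set of terminals, in the spirit of the most helpful cuts of Ervolina and McCormick [3] and of descent methods for L-convex functions [13]. The second moves to the minimum of a quadratic piece of the dual objective, as in the minor cycles of Wolfe [20]. Together they shrink the optimality gap geometrically.

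The main new ingredient is Lemma 4.6. It shows that after the second move, the gap is within a small factor of a combination, with small coefficients, of polynomially many fixed numbers. These numbers involve the unknown optimal prices, but only the analysis uses them. A lemma of Goemans [14] then bounds the number of rounds.

## 2 Notation

The network has node set $V$, no isolated nodes, and $m$ arcs. There is a set $S$ of $k$ terminals with nonzero integer supplies $\sigma_v$ that sum to zero. The sources $S^+$ have positive supply and the sinks $S^-$ have negative supply. I write $x(A)=\sum_{v\in A}x_v$, and $\mathbf 1_A$ for the indicator vector of $A$.

Rational times $0=T_0<T_1<\dots<T_P=T$ divide the horizon into $P$ periods. Let $\mathcal T_0$ be the set of these times. Each arc has a nonnegative integer capacity in each period. I call these $mP$ numbers the *capacity values*.

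A *wave* at time $t$ is a static flow that obeys the capacities at time $t$ and is conserved at non-terminals. Its net outflow $x_v$ must be nonnegative at sources and nonpositive at sinks. Let $B_t\subseteq\mathbb R^S$ be the set of these vectors $x$. A *schedule* is a measurable choice of a wave for each $t\in[0,T]$ such that $\int_0^T x(t)\,dt=\sigma$.

Each terminal has an integer weight $w_v\in[0,W]$, where $W\ge1$. This is the cost per unit of time of a unit of unsent supply or unmet demand at $v$. Put $a_v=w_v$ at sources and $a_v=-w_v$ at sinks. The *weighted delay* of a schedule is

$$\mathrm{cost}(x)=\int_0^T t\sum_{v\in S} w_v|x_v(t)|\,dt=\int_0^T t\,a\cdot x(t)\,dt .$$

*Total delay* is the case with weight 1 at the sources and 0 at the sinks.

For $A\subseteq S$, let $o_t(A)$ be the maximum flow value at time $t$ from the sources in $A$ to the sinks outside $A$. It is the capacity of a cut, and hence a sum of capacity values. It satisfies $o_t(\emptyset)=o_t(S)=0$ and is submodular [12]. By the max-flow min-cut theorem,

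$$B_t=\{x: x(S)=0,\ x(A)\le o_t(A)\text{ for all }A\subseteq S\}.$$

The greedy algorithm [2] therefore gives

$$h_t(p):=\max_{x\in B_t}p\cdot x=\int_{-\infty}^{\infty}o_t(\{v:p_v>\theta\})\,d\theta. \tag{1}$$

For $x\in B_t$ we also have $p\cdot x=\int x(\{v:p_v>\theta\})\,d\theta$. So $x$ attains the maximum exactly when $x(A)=o_t(A)$ for every level set $A$ of $p$. In particular, the maximizing face of $B_t$ depends only on the order of the entries of $p$, including ties.

By (1), $h_t$ is unchanged when a constant is added to all entries of $p$. Also $h_t(p\vee p')+h_t(p\wedge p')\le h_t(p)+h_t(p')$, where $\vee$ and $\wedge$ are the entrywise maximum and minimum. I use the following standard consequence.

**Lemma 2.1** *Let $X\subseteq S$ and $\alpha\ge0$, and suppose $d_i\ge d_j$ for all $i\in X$ and $j\notin X$. Then*

$$h_t(p+d+\alpha\mathbf 1_X)-h_t(p+d)\ \ge\ h_t(p+\alpha\mathbf 1_X)-h_t(p).$$

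**Proof:** After adding a constant to $d$, write $d=d^++d^-$, where $d^+\ge0$ vanishes outside $X$ and $d^-\le0$ vanishes on $X$. Put $r=p+d^-$. Submodularity for the pair $r+\alpha\mathbf 1_X$ and $p$ gives

$$h_t(r+\alpha\mathbf 1_X)-h_t(r)\ge h_t(p+\alpha\mathbf 1_X)-h_t(p).$$

For the pair $r+d^+-\alpha\mathbf 1_{S\setminus X}$ and $r$, it gives

$$h_t(r+d^+-\alpha\mathbf 1_{S\setminus X})-h_t(r+d^+)\ge h_t(r-\alpha\mathbf 1_{S\setminus X})-h_t(r).$$

The vectors $-\alpha\mathbf 1_{S\setminus X}$ and $\alpha\mathbf 1_X$ differ by a constant, so the two inequalities combine to give the claim. ∎

An *operation* is an addition, subtraction, multiplication, division or comparison. "Polynomially many" means polynomial in $m$, $P$ and $\log W$. A number has *polynomial size* if its encoding length is polynomial in that of the input. Maximum flows, minimum cost flows [17] and linear systems can all be solved in strongly polynomial time.

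Let $L=k^2\log(2kPW)$. A *short combination* of numbers $\xi_1,\dots,\xi_N$ is a number $(b\cdot\xi)/Q$, where $Q\ge 1$ and the $b_i$ are integers of absolute value $2^{O(L)}$. All implied constants are absolute.

## 3 Prices and optimality

Given a price vector $y\in\mathbb R^S$, define

$$G(y)=\int_0^T h_t(y-ta)\,dt-\sigma\cdot y .$$

This function is convex, and it satisfies the inequality of Lemma 2.1. It is unchanged by adding a constant to all prices. I identify price vectors that differ by a constant, and represent each by the one with $y_1=0$. The price space thus has dimension $k-1$.

For every schedule $x$ and every $y$,

$$\mathrm{cost}(x)+G(y)=\int_0^T\big[h_t(y-ta)-(y-ta)\cdot x(t)\big]\,dt\ \ge\ 0. \tag{2}$$

To understand $G$, draw the line $\theta=y_v-ta_v$ in the $(t,\theta)$-plane for each terminal $v$. Let $A_y(t,\theta)$ be the set of terminals whose lines pass above the point $(t,\theta)$. By (1), the first term of $G$ is the integral of $o_t(A_y(t,\theta))$ over the strip $0\le t\le T$. If $a_i\ne a_j$, lines $i$ and $j$ meet at the *crossing time*

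$$t_{ij}(y)=\frac{y_i-y_j}{a_i-a_j}.$$

Let $\mathcal T$ be a finite set with $\mathcal T_0\subseteq\mathcal T\subset[0,T]$. The *test functions* for $\mathcal T$ are the affine functions

$$y_i-y_j-\tau(a_i-a_j)\qquad\text{and}\qquad (a_{i'}-a_{j'})(y_i-y_j)-(a_i-a_j)(y_{i'}-y_{j'}),$$

for all $i,j,i',j'\in S$ and $\tau\in\mathcal T$. Their signs determine the vertical order of parallel lines. They also determine the order of all crossing times among themselves and relative to $\mathcal T$.

A *$\mathcal T$-cell* is a nonempty set of price vectors obtained by fixing the sign ($+$, $0$ or $-$) of every test function. It is a relatively open polyhedron. Its closure contains no line, because the functions $y_i-y_1$ are among the test functions. A *cell* is a $\mathcal T_0$-cell.

**Lemma 3.1** *Let $g_t$ be set functions on $S$ with $g_t(\emptyset)=g_t(S)=0$ that do not change between consecutive times of $\mathcal T$. On the closure of each $\mathcal T$-cell there is an identity*

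$$\int_0^T\!\!\int_{-\infty}^\infty g_t(A_y(t,\theta))\,d\theta\,dt=\sum_R g_R\,\ell_R(y)\,\ell'_R(y)$$

*with at most $k(k^2+|\mathcal T|)$ terms. Each $g_R$ is one of the values $g_t(A)$. The functions $\ell_R,\ell'_R$ are affine, and nonnegative on this closure. They are short combinations, with one common denominator, of the prices and the times in $\mathcal T$.*

**Proof:** Cut the strip vertically at all crossing times and at all times in $\mathcal T$. The lines cut each resulting slab into $k-1$ trapezoids and two unbounded regions. Coinciding lines are ordered by index, and bound trapezoids of height zero. The unbounded regions contribute nothing. On a trapezoid $R$ the integrand is a constant $g_R$. The area of $R$ is its width $\ell_R$ times its height $\ell'_R$ at the middle of the slab.

The order of the vertical cuts, and the order of the lines in each slab, are the same throughout a $\mathcal T$-cell. So $g_R$ is fixed, and the width and height are given by fixed affine formulas. Their coefficients have the common denominator $2D$, where $D\le(2W)^{k^2}$ is the product of the nonzero numbers $|a_i-a_j|$ with $i<j$. The numerators are $O(WD)$. The identity and the nonnegativity extend to the closure by continuity. ∎

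Taking $g=o$ shows that, on the closure of each cell $C$, the function $G$ agrees with a quadratic function $q_C$ of the following form:

$$q_C(y)\text{ is a short combination of the monomials } u\,\eta\,\eta' \text{ and } \sigma_vy_v. \tag{3}$$

Here $u$ ranges over the capacity values, and $\eta,\eta'$ range over the prices $y_v$ and the times in $\mathcal T_0$. The coefficients depend only on $C$. Given a point of $C$, we can compute $q_C$ with one maximum flow for each trapezoid.

To pass from prices to schedules, I use a version of Fleischer's two-level network [4] with more levels. Take a partition of $[0,T]$ into intervals $I$ that refines the periods. The *multi-level network* has one copy of the original network for each $I$, with capacities multiplied by $|I|$. It also has a master node with supply $\sigma_v$ for each terminal $v$. Uncapacitated arcs lead from each master source to its copies, and from the copies of each sink to its master. The arc for terminal $v$ and interval $I$ costs $w_v$ times the midpoint of $I$.

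Feasible flows in this network correspond, with equal cost, to schedules that are constant on each interval. Any schedule can be averaged over the periods, so one maximum flow decides whether a schedule exists. From now on I assume that one does.

**Theorem 3.2** *The function $G$ has a minimizer, and the minimum weighted delay is $-\min G$. Given a minimizer $y^*$, one minimum cost flow computation finds an optimal schedule that is constant on each of at most $\binom k2+P$ intervals.*

**Proof:** By (2), $G$ is bounded below. It is a convex quadratic on each of finitely many closed polyhedra, so it attains its minimum.

Let $\mathcal T^*$ consist of $\mathcal T_0$ and the crossing times of $y^*$ that lie in $[0,T]$. On each open interval $I$ between consecutive times of $\mathcal T^*$, the face of $B_t$ that maximizes $y^*-ta$ is a fixed polytope $B_I$. The derivative of $G$ at $y^*$ in direction $d$ is therefore

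$$\sum_I|I|\max_{x\in B_I}d\cdot x-\sigma\cdot d .$$

This is nonnegative for every $d$. By the separation theorem, $\sigma=\sum_I|I|\,x_I$ for some points $x_I\in B_I$. The schedule $x^*$ that uses $x_I$ during $I$ makes (2) zero at $y^*$, so it is optimal. A minimum cost flow in the multi-level network for these intervals is at least as good. ∎

The quadratic number of intervals is necessary. Take $s$ sources and $s$ sinks, with a unit capacity arc from each source to each sink, and let $T$ be large. Let the supplies and demands be the row and column sums of $F_{ij}=si+j$, for $1\le i,j\le s$. This matrix is the sum of a row term and a column term, so it uniquely minimizes $\sum F_{ij}^2/2$ for its row and column sums. Thus a schedule of minimum total delay uses arc $(i,j)$ exactly during $[0,F_{ij}]$, and it changes at $k^2/4$ different times.

## 4 Minimum delay transshipment

It remains to minimize $G$. For the analysis, fix $y^*$, $\mathcal T^*$ and $x^*$ as in the proof of Theorem 3.2, and define the *gap*

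$$\Gamma(y)=G(y)-G(y^*).$$

I first describe the two moves of the algorithm, and then bound the number of times they are used.

### 4.1 Raising a set of prices

**Lemma 4.1** *For every $y$ there are $X\subseteq S$ and $\alpha\ge0$ with $G(y)-G(y+\alpha\mathbf 1_X)\ge\Gamma(y)/k$.*

**Proof:** Up to a constant, $y^*-y=\sum_{j=1}^{k-1}\alpha_j\mathbf 1_{X_j}$ with $\alpha_j\ge0$ and $X_1\subset\dots\subset X_{k-1}$. Add these terms to $y$ one at a time. Apply Lemma 2.1 to each, with $d$ the sum of the earlier terms. This gives

$$G(y^*)-G(y)\ge\sum_j\big[G(y+\alpha_j\mathbf 1_{X_j})-G(y)\big].$$

So some term on the right is at most $-\Gamma(y)/k$. ∎

**Lemma 4.2** *Given $y$ and $\alpha>0$, a set $X$ minimizing $G(y+\alpha\mathbf 1_X)$ can be found with one maximum flow computation on $O(k^3+kP)$ linked copies of the network.*

**Proof:** Draw two lines for each terminal $v$, one for price $y_v$ and one for price $y_v+\alpha$. Cut the strip into trapezoids as in Lemma 3.1. Inside a trapezoid $R$, a terminal $v$ belongs to $A_{y+\alpha\mathbf 1_X}(t,\theta)$ *always*, or *never*, or *exactly when $v\in X$*.

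Create a super-source, a super-sink, and a master node for each terminal. For each $R$, add a copy of the network whose capacities are those of the period containing $R$, multiplied by the area of $R$. In the three cases above, let $\mu(R,v)$ be the super-source, the super-sink, or the master of $v$, respectively. Add an uncapacitated arc from $\mu(R,v)$ to the copy of $v$ if $v$ is a source, and in the opposite direction if $v$ is a sink. Finally, join the super-source to each master source, and each master sink to the super-sink, by an arc of capacity $\alpha|\sigma_v|$.

Consider the cuts whose source side contains exactly the masters of $X$. In the cheapest such cut, copy $R$ contributes its area times $o_t(A_{y+\alpha\mathbf 1_X}(t,\theta))$. The last group of arcs contributes $\alpha(\sigma(S^+)-\sigma(X))$. The total is $G(y+\alpha\mathbf 1_X)$ plus a number independent of $X$. ∎

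The step length $\alpha$ is needed only to within a factor of 2. A binary search for it would depend on the sizes of the data. Instead I list its possible magnitudes, using the following decomposition.

**Lemma 4.3 (Frank and Tardos [7, Section 3])** *Let $\xi\in\mathbb Q^N$ be nonzero, and let $M\ge2$ be an integer. One can find positive rationals $\lambda_1,\dots,\lambda_r$ and nonzero integer vectors $c_1,\dots,c_r$, with $r\le N$, such that*

$$\xi=\sum_i\lambda_ic_i,\qquad \|c_i\|_\infty\le 2^{O(N^2)}M^N,\qquad \lambda_{i+1}\|c_{i+1}\|_\infty\le\lambda_i/M .$$

*The number of operations is polynomial in $N$ and $\log M$, and the numbers used have size polynomial in that of $\xi$ and $M$.*

Suppose $b$ is an integer vector with $\|b\|_1\le M/4$ and $b\cdot\xi\ne0$. Let $i$ be the first index with $b\cdot c_i\neq0$. The later terms contribute at most $\frac14\sum_{j\ge i}\lambda_j\le\lambda_i/2$ in absolute value. Hence

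$$\lambda_i/2\le|b\cdot\xi|\le\Lambda\lambda_i,\qquad\text{where }\Lambda=M\max_j\|c_j\|_\infty. \tag{4}$$

**Lemma 4.4** *Given $y$, polynomially many operations find $y'$ with $\Gamma(y')\le(1-\frac1{2k})\Gamma(y)$. If $y$ has polynomial size, so do all numbers used.*

**Proof:** Suppose $\Gamma(y)>0$, and let $X$ be the set in Lemma 4.1. The function $\alpha\mapsto G(y+\alpha\mathbf 1_X)$ on $[0,\infty)$ is convex, piecewise quadratic and bounded below. Let $\alpha^*>0$ be its smallest minimizer. By convexity, every $\alpha\in[\alpha^*/2,\alpha^*]$ decreases $G$ by at least $\Gamma(y)/(2k)$.

Let $\xi$ list the numbers $1$, $\eta$, $\sigma_v$, $u$ and $u\eta$, with $u$ and $\eta$ ranging as in (3). I claim that $\alpha^*$ is a quotient of two short combinations of $\xi$.

First suppose that some test function $\ell$ vanishes at $y+\alpha^*\mathbf 1_X$ and is not constant along the ray. Then $\alpha^*$ equals $-\ell(y)$ divided by a nonzero integer of absolute value $O(W)$.

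Otherwise, the ray stays in one cell $C$ for $\alpha$ near $\alpha^*$. Write $q_C(y+\alpha\mathbf 1_X)=q_C(y)+\beta\alpha+\gamma\alpha^2$. By (3), $\beta$ and $\gamma$ are short combinations of $\xi$. Since $\alpha^*$ is the smallest minimizer, $\gamma>0$ and $\alpha^*=-\beta/(2\gamma)$. This proves the claim.

Clearing denominators gives $\alpha^*=|b\cdot\xi|/|b'\cdot\xi|$ for integer vectors $b,b'$ with entries of absolute value $2^{O(L)}$. Apply Lemma 4.3 to $\xi$, with $M=N2^{O(L)}$ large enough that (4) applies to all such vectors. Then one of the numbers

$$2^s\lambda_i/\lambda_j,\qquad 1\le i,j\le r,\quad s\in\mathbb Z,\quad |s|\le\log_2\Lambda+2,$$

lies in $[\alpha^*/2,\alpha^*]$. This list has polynomial length, and it is computed without knowing $X$. Apply Lemma 4.2 to each number in the list. Let $y'$ be the best vector found, or $y$ itself if none is better. The same procedure is correct when $\Gamma(y)=0$. ∎

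### 4.2 Settling in a cell

Call $y$ *settled* if it is the unique minimizer of $q_C$ on the affine hull of $C$, where $C$ is the cell containing $y$. A settled vector minimizes $G$ on the closure of its cell. It is also the unique solution of a linear system determined by $C$ and the input. So it has polynomial size, however it was found.

**Lemma 4.5** *Given $y$, polynomially many operations find a settled $y'$ with $G(y')\le G(y)$. If $y$ has polynomial size, so do all numbers used.*

**Proof:** Let $C$ be the cell of $y$. Its affine hull $F$ is defined by the test functions that vanish at $y$. The quadratic $q_C$ is convex on $F$, because it agrees with $G$ on the relatively open set $C$.

If $q_C$ is strictly convex on $F$, compute its minimizer $\hat y$ on $F$. If $\hat y\in C$, return it. Otherwise move from $y$ toward $\hat y$, and stop at the first point outside $C$.

If $q_C$ is not strictly convex on $F$, compute a nonzero direction $d$ parallel to $F$ along which $q_C$ is affine. If $q_C$ decreases along $d$ or $-d$, move that way. The ray leaves $C$, because $G$ is bounded below. If $q_C$ is constant along $d$, one of the two rays leaves $C$, because $C$ contains no line. Move along that ray. In both cases, stop at the first point outside $C$.

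No move increases $G$. After a move, the test functions that were zero remain zero, and another one vanishes. So the dimension of $F$ drops, and repeating the procedure ends after at most $k-1$ moves.

Each move intersects a test hyperplane with the line through $y$ and $\hat y$, or with the line through $y$ in direction $d$. The vectors $\hat y$ and $d$ are computed from $C$ and the input alone. In homogeneous coordinates, a move therefore multiplies $y$ by a matrix whose entries have polynomial size. Hence all numbers have polynomial size. ∎

Figure 1 gives the whole algorithm.

```
MinDelay(network, σ, w, T)

y = a settled vector, obtained from 0 by Lemma 4.5.
Repeat
    y' = the vector obtained from y by Lemma 4.4.
    If G(y') = G(y), leave the loop.
    y = a settled vector, obtained from y' by Lemma 4.5.
Cut [0,T] at the period boundaries and at the crossing times of y.
Return a minimum cost flow in the multi-level network for these intervals.
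```

*Figure 1: The minimum delay transshipment algorithm*

### 4.3 The number of rounds

Geometric convergence alone does not give a bound independent of the sizes of the data. There can be exponentially many settled vectors, and they are rational functions of high degree in the capacities. The next lemma shows that their gaps are nevertheless close to numbers of a simple form.

Let $\xi^*$ list the numbers

$$u\,\eta\,\eta',\qquad \sigma_v\,\eta,\qquad G(y^*),$$

where $u$ ranges over the capacity values, and $\eta,\eta'$ range over the *optimal* prices $y^*_v$ and the times in $\mathcal T_0$. This fixed vector has $N^*=O(mP(k+P)^2)$ entries.

**Lemma 4.6** *For every settled $y$, there is a short combination $\rho$ of $\xi^*$ with*

$$\Gamma(y)\le\rho\le k^2\,\Gamma(y).$$

**Proof:** Define the slack $s_t(A)=o_t(A)-x^*(t)(A)$. It is nonnegative, vanishes for $A=\emptyset$ and $A=S$, and does not change between consecutive times of $\mathcal T^*$. Since $\mathrm{cost}(x^*)=-G(y^*)$, equations (1) and (2) give, for every price vector $z$,

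$$\Gamma(z)=\int_0^T\!\!\int_{-\infty}^\infty s_t(A_z(t,\theta))\,d\theta\,dt .$$

Let $C$ be the cell of $y$, and let $K$ be the closure of the $\mathcal T^*$-cell of $y$. Since $\mathcal T_0\subseteq\mathcal T^*$, the polyhedron $K$ lies in the closure of $C$. By Lemma 3.1,

$$\Gamma(z)=\sum_R s_R\,\ell_R(z)\,\ell'_R(z)\qquad\text{for all }z\in K, \tag{5}$$

where $s_R\ge0$ and the affine functions $\ell_R,\ell'_R$ are nonnegative on $K$.

The polyhedron $K$ contains no line and has dimension at most $k-1$. So $y$ is a convex combination of at most $k$ vertices of $K$, plus a vector in the recession cone of $K$. Let $z$ be a vertex whose coefficient is at least $1/k$. Every affine function $\ell$ that is nonnegative on $K$ then satisfies $\ell(z)\le k\,\ell(y)$. By (5), $\Gamma(z)\le k^2\Gamma(y)$.

On the other hand, $y$ minimizes $G$ on the closure of $C$, and this closure contains $z$. So $\Gamma(y)\le\Gamma(z)$. Put $\rho=\Gamma(z)$.

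It remains to show that $\rho$ is a short combination of $\xi^*$. The vertex $z$ is the unique solution of $k-1$ equations, each of which sets a test function for $\mathcal T^*$ to zero. The coefficients of this system are integers of absolute value at most $4W$. Each right-hand side is zero or $\tau(a_i-a_j)$, where $\tau$ is a time in $\mathcal T_0$ or a crossing time of $y^*$. By Cramer's rule, the entries of $z$ are short combinations of the $y^*_v$ and the times in $\mathcal T_0$. They have a common denominator of at most $D\,k!\,(4W)^k$. Substituting them into (3) expresses $\rho=q_C(z)-G(y^*)$ as a short combination of $\xi^*$. ∎

**Theorem 4.7** *Suppose transit times are zero, capacities are constant in each of $P$ periods, and weights are integers in $[0,W]$. A schedule of minimum weighted delay, without storage en route, can be found with a number of operations polynomial in $m$, $P$ and $\log W$, on numbers of polynomial size. In particular, total delay can be minimized in strongly polynomial time.*

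**Proof:** By Lemma 4.4, the loop in Figure 1 ends only when $\Gamma(y)=0$. The output is then optimal by Theorem 3.2. Every round starts from a settled vector, which has polynomial size. So each round takes polynomially many operations on numbers of polynomial size.

To count the rounds, let $H=2^{O(L)}$ bound the integers in the short combinations of Lemma 4.6. Multiplying $\rho$ by its denominator gives, for each settled $y$, an integer vector $b$ with $\|b\|_\infty\le H$ and

$$\Gamma(y)\le b\cdot\xi^*\le k^2H\,\Gamma(y).$$

For a suitable $J=O(kL)$, any $J$ consecutive rounds divide the gap by at least $2k^2H$. Take every $J$th iterate, as long as the gap is positive. The corresponding vectors $b_1,\dots,b_r$ satisfy

$$0<b_{i+1}\cdot\xi^*\le\tfrac12\,b_i\cdot\xi^*.$$

Such a sequence cannot be long. This is the lemma of Goemans [14], and the following counting argument proves the version needed here. Each number $b_i\cdot\xi^*$ exceeds the sum of all later ones. So the $2^r$ subset sums of $b_1,\dots,b_r$ are distinct vectors. Their entries are integers in $[-rH,rH]$. Hence $2^r\le(2rH+1)^{N^*}$, which gives $r=O(N^*\log(N^*H))$.

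The number of rounds is therefore $O(kLN^*(L+\log N^*))$. ∎

## 5 Integral minimum delay transshipment

In this section, rounding down to an integer also counts as an operation.

### 5.1 Continuous time

I use a standard decomposition of a flow into integral waves. Decompositions with fewer waves appear in [4, 5].

**Lemma 5.1** *Let $f$ be a wave and $\tau>0$. Polynomially many operations find at most $m+k+1$ integral waves $g_j$ and durations $\tau_j>0$ with $\sum\tau_j=\tau$ and $\sum\tau_jg_j=\tau f$. If $\tau$ and $\tau f$ are integral, so are the durations.*

**Proof:** Regard the net outflows at the terminals as flows on $k$ extra arcs from a new node, so that $f$ is a circulation. If $f$ is integral, use it for time $\tau$. Otherwise, find an integral circulation $g$ with $\lfloor f\rfloor\le g\le\lceil f\rceil$. This is a wave.

Use $g$ for the largest time $\tau_1$ such that the remainder $(\tau f-\tau_1g)/(\tau-\tau_1)$ stays between $\lfloor f\rfloor$ and $\lceil f\rceil$. This time equals $\tau(f_e-\lfloor f_e\rfloor)$ or $\tau(\lceil f_e\rceil-f_e)$ for some arc $e$ with fractional flow. So it is an integer when $\tau$ and $\tau f$ are integral. The remainder is a wave with fewer fractional arcs, and we repeat. ∎

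Apply this lemma to each interval $I$ of the optimal schedule from Theorem 3.2. By (2), the net outflow vector on $I$ lies in the face $B_I$. It is a convex combination of the net outflow vectors of the $g_j$, so these lie in $B_I$ too. The integrand of (2) at $y^*$ therefore remains zero, in whatever order the new waves are used.

**Theorem 5.2** *Under the assumptions of Theorem 4.7, some optimal schedule has integral flow rates at all times. It can be found with polynomially many operations, including rounding.*

**Observation 5.3** *If capacities are constant and no deadline is given, one may take $T=\sigma(S^+)$.*

To see this, take an optimal schedule with integral rates for any feasible deadline. Delete the intervals in which nothing is delivered, and move the other waves earlier. This does not increase the cost. Each remaining wave delivers at rate at least 1, so the schedule ends by time $\sigma(S^+)$.

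### 5.2 Discrete time

Now suppose the times in $\mathcal T_0$ are integers. A *discrete schedule* uses one integral wave, with net outflow $x_n$, in each step $(n-1,n)$ for $n=1,\dots,T$. Its cost is $\sum_n n\,a\cdot x_n-\frac12a\cdot\sigma$. The example in the introduction shows that the best discrete schedule can cost more than the continuous optimum. Since $T$ may be exponentially large, the output is a list of waves, each with a number of consecutive repetitions.

Write $h_n$ for the function $h_t$ during step $n$, and define

$$G^{\rm d}(y)=\sum_{n=1}^T h_n(y-na)-\sigma\cdot y .$$

For every schedule that is constant in each step, whether integral or not,

$$\mathrm{cost}(x)+\tfrac12a\cdot\sigma+G^{\rm d}(y)=\sum_n\big[h_n(y-na)-(y-na)\cdot x_n\big]\ge0. \tag{6}$$

Such a schedule exists by averaging, so $G^{\rm d}$ is bounded below. It takes integer values at integer points. It is linear on each region cut out by the hyperplanes $y_i-y_j\in\mathbb Z$, and these regions are polytopes with integer vertices. So $G^{\rm d}$ attains its minimum over all real price vectors at an integer point.

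The next lemma locates such a point. It is a proximity result in the spirit of Hochbaum and Shanthikumar [11]. The *spread* of a vector is its largest entry minus its smallest.

**Lemma 5.4** *If $y^*$ minimizes $G$, then $G^{\rm d}$ has an integral minimizer $y$ such that $y-y^*$ has spread at most $(k-1)(2W+1)$.*

**Proof:** Choose an integral minimizer $y$ for which the spread of $y-y^*$ is smallest. Suppose the bound fails. Then there is a nonempty proper subset $X$ of $S$ such that every entry of $y-y^*$ in $X$ exceeds every entry outside $X$ by more than $2W+1$.

For $t\in(n-1,n)$, put $p=y^*-ta$ and $d=(y-\mathbf 1_X-na)-p$. Since $a$ has spread at most $2W$, the vector $d$ satisfies the hypothesis of Lemma 2.1. With $\alpha=1$, that lemma gives

$$h_n(y-na)-h_n(y-\mathbf 1_X-na)\ge h_t(y^*+\mathbf 1_X-ta)-h_t(y^*-ta).$$

Integrate over $t\in[0,T]$ and subtract $\sigma(X)$ from both sides. The result is

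$$G^{\rm d}(y)-G^{\rm d}(y-\mathbf 1_X)\ge G(y^*+\mathbf 1_X)-G(y^*)\ge0 .$$

So $y-\mathbf 1_X$ is also a minimizer, and its difference from $y^*$ has smaller spread. This is a contradiction. ∎

**Theorem 5.5** *Under the assumptions of Theorem 4.7, with integer period boundaries, an optimal discrete schedule can be found with polynomially many operations, including rounding. It consists of at most $(k^2+P)(m+k+1)$ runs of identical waves.*

**Proof:** Given $y$, call a maximal run of steps a *block* if it lies in one period and the order of the entries of $y-na$, including ties, is constant on it. The relation between two entries changes at most twice, so there are at most $k^2+P$ blocks. Within a block, $h_n(y-na)$ is affine in $n$. Thus $G^{\rm d}(y)$ can be evaluated with polynomially many operations.

Compute $y^*$ as in Section 4. Restrict $G^{\rm d}$ to the integer vectors $y$ for which $y-\lfloor y^*\rfloor$ has spread at most $\Delta=k(2W+1)$. By Lemma 5.4, this domain contains a global minimizer. The restricted function is submodular and invariant under adding integer constants, and so it is L-convex. The steepest descent scaling algorithm [13, Section 10.3] minimizes such a function with a number of evaluations and operations polynomial in $k$ and $\log\Delta$. Let $y$ be the result.

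The face maximizing $y-na$ is constant on each block of $y$. Since $y$ minimizes $G^{\rm d}$ over all real vectors, the separation argument of Theorem 3.2 gives a fractional schedule that is constant on each block and makes (6) zero. So a minimum cost flow in the multi-level network for the blocks also makes (6) zero.

This network has integer capacities and supplies, so we may take the flow to be integral. Lemma 5.1 splits each level into integral waves with integer durations. As in Section 5.1, these waves stay in the maximizing face of their block. Hence (6) remains zero, and the discrete schedule is optimal. ∎

## 6 Storage and universally quickest transshipments

In this section time is continuous, capacities are constant, and the objective is total delay. The models of [4, 10] allow flow to be stored at any node. I show that this freedom does not lower the optimum.

A *schedule with storage* consists of flow rates $f(t)$ that obey the capacities, and delivery rates $\delta_v(t)\ge0$. The delivery rates vanish outside $S^-$, and satisfy $\int_0^T\delta_v\,dt=|\sigma_v|$ at each sink. Let $x_v(t)$ be the net outflow of $f(t)$ at node $v$. The inventory

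$$I_v(t)=\max(\sigma_v,0)-\int_0^t\big(x_v(s)+\delta_v(s)\big)\,ds$$

must be nonnegative at every node, where $\sigma_v=0$ at non-terminals. All inventories are then zero at time $T$. The total delay is $\int_0^Tt\sum_v\delta_v(t)\,dt$.

**Theorem 6.1** *With zero transit times and constant capacities, storage does not reduce the minimum total delay.*

**Proof:** By Theorem 3.2, it suffices to show that every schedule with storage has total delay at least $-G(y)$, for every $y$.

For $A\ne S$, let $U(A)\subseteq V$ be the smallest minimum cut that contains the sources in $A$ and no sink outside $A$. Put $U(S)=V$. If $A\subseteq A'$, then $U(A)\cap U(A')$ is an admissible cut for $A$, and $U(A)\cup U(A')$ is one for $A'$. Submodularity of cut capacities shows that the intersection is a minimum cut for $A$. So $U(A)\subseteq U(A')$.

Let $p(t)=y+t\mathbf 1_{S^-}$, which differs from $y-ta$ by a constant vector. Extend these prices to all nodes by

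$$\pi_v(t)=\sup\{\theta: v\in U(\{i:p_i(t)>\theta\})\}.$$

This extension is monotone in $p$ and commutes with adding constants. So each $\pi_v$ is nondecreasing and Lipschitz in $t$. Also $\pi_v\ge p_v$ at sources and $\pi_v\le p_v$ at sinks. Writing $u_{vv'}$ for the capacity of arc $(v,v')$, equation (1) gives, for almost every $t$,

$$h_t(p(t))=\sum_{(v,v')}u_{vv'}\max(\pi_v-\pi_{v'},0)\ \ge\ \sum_v\pi_vx_v=-\sum_v\pi_vI_v'-\sum_v\pi_v\delta_v .$$

Integration by parts gives

$$-\int_0^T\pi_vI'_v\,dt=\pi_v(0)I_v(0)+\int_0^T\pi_v'I_v\,dt.$$

This is at least $y_v\sigma_v$ at a source, and at least 0 at every other node. At a sink,

$$-\int_0^T\pi_v\delta_v\,dt\ge y_v\sigma_v-\int_0^Tt\,\delta_v\,dt.$$

Adding these bounds shows that $\int_0^Th_t(y-ta)\,dt$ is at least $\sigma\cdot y$ minus the total delay. ∎

Let $\nu(t)$ be the largest amount that can be delivered by time $t$. As in [4], it is the value of one maximum flow, with arc capacities multiplied by $t$ and with terminal $v$ limited to $|\sigma_v|$. It is a minimum of affine functions of $t$, one for each cut, and so it is concave. A schedule is universally quickest if it has delivered $\nu(t)$ by time $t$, for every $t$.

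**Theorem 6.2** *With zero transit times, constant capacities, and any number of sources and sinks, one can decide in strongly polynomial time whether a universally quickest transshipment exists, and find one if it does.*

**Proof:** Compute a schedule of minimum total delay with $T=\sigma(S^+)$. Let $\phi(t)\le\nu(t)$ be the amount it has delivered by time $t$. Its total delay is $\int_0^T(\sigma(S^+)-\phi(t))\,dt$.

A universally quickest transshipment, if there is one, finishes by time $T$ by Observation 5.3. It has total delay $\int_0^T(\sigma(S^+)-\nu(t))\,dt$. Both $\phi$ and $\nu$ are continuous, so one exists if and only if $\phi=\nu$. By Theorem 6.1, this holds whether or not storage is allowed.

The function $\phi$ is affine on each of at most $\binom k2+1$ intervals. On such an interval, $\nu-\phi$ is concave and nonnegative. So it vanishes throughout the interval if it vanishes at the midpoint. One maximum flow per interval therefore decides whether $\phi=\nu$. ∎

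Theorem 4.7 leaves open whether the dependence on $\log W$ can be removed for arbitrary weights.
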